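# Multilevel Source Polarization for Non-Stationary Sources of Finite Mean Entropy over Polish Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Iwata and Fujisaki studied multilevel polarization for non-stationary erasure distributions on locally cyclic groups. This paper removes both restrictions. For any Polish group and any independent sequence of conditionally discrete sources with finite mean conditional entropy, the polar transform asymptotically produces uniform distributions on cosets of finite subgroups, and each conjugacy class of subgroups occurs with a limiting proportion. Averages along the sequence are taken with a generalized limit, which equals the ordinary limit whenever that exists. For abelian groups, and for erasure distributions on any Polish group, the unpolarized fraction after $n$ steps is $O(\sqrt{(\log n)/n})$ at bounded mean entropy; this order is sharp on the Prüfer group. For erasure distributions, the Cesàro average of the source always determines the proportions if and only if the finite normal subgroups form a chain. In particular, the formula of Sakai, Iwata and Fujisaki fails for some non-stationary sources on $\mathbb Z/6\mathbb Z$.

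## I. Introduction

Arıkan's polar codes [2] rest on the repeated use of an invertible two-by-two map, which moves uncertainty from one variable to another. For a binary source with side information, almost every resulting variable becomes nearly known or nearly uniform given its predecessors [3].

### A. Multilevel Polarization and Its Asymptotic Distribution

Over a finite group, a variable may instead become uniform on a coset of a subgroup. For stationary channels, this was shown by Park–Barg [4], Sahebi–Pradhan [5] and Nasser–Telatar [6]; see also Nasser [7]. The limiting proportions of the subgroups form the *asymptotic distribution*. Sakai, Iwata and Fujisaki computed it for stationary erasure channels on finite cyclic groups [8]. In [1, Theorem 2], they stated an extension to non-stationary erasure distributions on locally cyclic groups. They left general sources and general groups as open problems.

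### B. Non-Stationary Sources and Infinite Alphabets

Alsan–Telatar [9] proved polarization for non-stationary binary-input channels by following the growth of a convex potential. Mahdavifar [10] obtained fast polarization by modifying the transform. For stationary sources on infinite groups, Haghighatshoar–Abbe–Telatar [11] treated the integers, and Sriramu–Gavalakis–Kontoyiannis–Wagner [12] treated densities on compact connected abelian groups. In both settings there is only one limiting level.

### C. Related Problem: Inverse Sumset Theorems for Shannon Entropy

The entropy gained in one step is an entropic Ruzsa distance [13], [14]. Green–Manners–Tao [15] showed that a very small distance forces closeness to a subgroup. Their fibring inequality is central to the proof of Marton's conjecture [16], which has been applied to Reed–Muller codes [17]. Lemmas 2 and 4 below adapt these two results of [15].

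### D. Contributions of This Study

Our main result, Theorem 2, proves polarization and the existence of the asymptotic distribution for every Polish group and every independent sequence of conditionally discrete sources with finite mean entropy. As in the abstract, averages are generalized limits and subgroups are counted up to conjugacy.

The difficulty is that sources at different levels keep meeting, and a product of two non-normal subgroups need not be a subgroup. The new ingredient is Theorem 1, which bounds the change in the proportion of a level by the increase of one bounded potential.

Theorem 3 finds the worst-case order of the unpolarized fraction for abelian groups and for erasure distributions. It also characterizes the groups on which polarization is uniform over sources of bounded mean entropy.

Theorem 4 concerns the values of the asymptotic distribution for erasure distributions. It shows that [1, Theorem 2] is false as stated. For sequences whose period is a power of two, it gives a closed formula when the finite normal subgroups form a countable distributive lattice, and an approximation with explicit error for every Polish group. We do not obtain a closed formula for general sources.

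## II. Problem Formulation and Basic Lemmas

### A. Conditional Entropy and Ruzsa Distance

Let $G$ be a Polish group with identity $e$. Logarithms are natural, and $x_+=\max(x,0)$.

A *source* is a pair $W=(X,Y)$, where $X$ is $G$-valued and $Y$ takes values in a standard Borel space. We require that $P_{X|Y}$ be a.s. countably supported and that
$$H(W):=H(X\mid Y)=\mathbb E\,H(P_{X|Y})<\infty .$$
Discrete entropy inequalities are always applied conditionally on the side information and then averaged. Write $W^{-1}=(X^{-1},Y)$. Let $\pi_C$ be the uniform distribution on a finite set $C$. A finite subgroup $N$ also denotes the source with distribution $\pi_N$ and no side information.

Throughout, $0<\delta\le 1/10$. We use the criterion of [1, Theorem 2].

**Definition 1.** A source $W$ is *$(\delta,N)$-polarized* if
$$H(XN\mid Y)<\delta\quad\text{and}\quad \big|H(W)-\log|N|\big|<\delta .$$

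For sources $W=(X,Y)$ and $V=(Z,Y')$, realized independently, put
$$d(W;V)=H(XZ^{-1}\mid Y,Y')-\tfrac12H(W)-\tfrac12H(V).$$
Let $\lambda(W)=\inf_N d(W;N)$, the infimum being over finite subgroups. We use submodularity in the following form: if $C$ is a function of $A$ and also a function of $B$, then
$$H(C)+H(A,B)\le H(A)+H(B).\tag{1}$$

**Lemma 1.** Let $N,K$ be finite subgroups.

(i) The quantity $d$ is symmetric and nonnegative, and satisfies the triangle inequality. If $N\ne K$, then $d(N;K)\ge\frac12\log2$.

(ii) If $d(W;N)<\delta/2$, then $W$ is $(\delta,N)$-polarized. If $W$ is $(\delta,N)$-polarized, then $d(W;N)<3\delta/2$, and $N$ is unique.

(iii) With $x=d(W;N)$, we have $|H(W)-\log|N||\le2x$ and
$$\mathbb E\min_{C\in G/N}\|P_{X|Y}-\pi_C\|_1\le2\sqrt x+4x .$$

(iv) Suppose that $V$ is conditionally uniform on a left coset of a random finite subgroup $\mathsf N$. Then $d(W;V)=\mathbb E\,d(W;\mathsf N)$, and $d(V;K)\ge\frac12\log 2\cdot\mathbb P\{\mathsf N\ne K\}$. If $\mathbb P\{\mathsf N=K\}\le1/2$, then $V$ is not $(\delta,K)$-polarized.

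*Proof.* (i) Inversion preserves entropy, and multiplication by an independent variable does not decrease it. This gives symmetry and nonnegativity. For the triangle inequality, apply (1) to independent $X,T,Z$ with $A=(XT^{-1},TZ^{-1})$, $B=(X,Z)$ and $C=XZ^{-1}$. Finally, $d(N;K)=\frac12\log(|N||K|/|N\cap K|^2)$.

(ii) Put $p=P_{X|Y}$, $\alpha=H(XN\mid Y)$ and
$$\beta=\alpha+\log|N|-H(W)=\mathbb E\,D_{\rm KL}(p\,\|\,p*\pi_N)\ge0 .$$
Then
$$d(W;N)=\tfrac12(\alpha+\beta)=H(XN\mid Y)+\tfrac12\big(\log|N|-H(W)\big).\tag{2}$$
Both implications follow. Uniqueness follows from (i), because $3\delta<\frac12\log2$.

(iii) By (2), $\alpha,\beta\le 2x$, which gives the first claim. Pinsker's inequality gives $\mathbb E\|p-p*\pi_N\|_1\le\sqrt{2\beta}$. For a most likely coset $C$, we have $\|p*\pi_N-\pi_C\|_1=2(1-p(C))\le-2\log p(C)$, whose mean is at most $2\alpha$.

(iv) A known left translation of $Z$ does not change $d(W;V)$. The other claims follow from (i) and (ii), because $3\delta/2<\frac14\log2$. ∎

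**Lemma 2.** For every $\eta>0$ there is $t(\eta)\in(0,1]$, independent of $G$, such that $d(W;V)\le t(\eta)$ implies $\lambda(W)<\eta$.

*Proof.* See Appendix A. ∎

### B. One-Step Polar Transform

For independent sources $W_j=(X_j,Y_j)$, $j=1,2$, write $Y=(Y_1,Y_2)$ and define
$$W^-=(X_1X_2,\,Y),\qquad W^+=\big(X_2,\,(X_1X_2,Y)\big).$$
The chain rule gives $H(W^-)+H(W^+)=H(W_1)+H(W_2)$. Hence we may put
$$\begin{aligned}a_1&=H(W^-)-H(W_1)=H(W_2)-H(W^+)\ge0,\\ a_2&=H(W^-)-H(W_2)=H(W_1)-H(W^+)\ge0.\end{aligned}\tag{3}$$
The *gap* of the pair is $\Delta=(a_1+a_2)/2=d(W_1;W_2^{-1})$.

By Lemma 2, a small gap makes $\lambda(W_1)$ and $\lambda(W_2^{-1})$ small. In a non-abelian group it need not make $\lambda(W_2)$ small. The next lemma compensates for this.

**Lemma 3.** For either sign and every finite subgroup $N$,
$$d(W_2;N)\le d(W^\pm;N)+\Delta .$$

*Proof.* Let $\xi$ be uniform on $N$ and independent of everything else. Since $H(X_2\xi\mid Y)\le H(X_1X_2\xi\mid Y)$, we have $d(W_2;N)\le d(W^-;N)+a_2/2$. By data processing,
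$$H(X_2\xi\mid Y)-H(X_2\xi\mid X_1X_2,Y)\le I(X_2;X_1X_2\mid Y)=a_1 .$$
Together with (3), this gives $d(W_2;N)\le d(W^+;N)+a_1/2$. ∎

### C. Recursive Construction and Averages

Let $\{W_i\}_{i\ge1}$ be independent sources, and put $W_0^{(b,\emptyset)}=W_b$. For $b\ge1$ and $s\in\{-,+\}^n$, let $W_{n+1}^{(b,s-)}$ and $W_{n+1}^{(b,s+)}$ be the two transforms of the pair
$$\big(W_n^{(2b-1,s)},\,W_n^{(2b,s)}\big).\tag{4}$$
Listing the indices $(b,s)$ lexicographically, with $-$ before $+$, gives a sequence $\{W_n^{(i)}\}_{i\ge1}$. This is the blockwise construction drawn in [1, Fig. 1]. By independence and the invertibility of each step, $W_n^{(i)}$ describes the $i$th transformed variable given the earlier ones and all side information.

Averages over $i$ need not converge. We therefore fix an ultrafilter on the positive integers that contains the set of multiples of $2^n$ for each $n$, and denote the limit along it by $\operatorname{Lim}$. For a nonnegative function $g$ of a source, put
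$$\langle g\rangle_n=\operatorname*{Lim}_{L}\frac1L\sum_{i=1}^Lg(W_n^{(i)}).$$
Whenever the ordinary limit along $L=m2^n$ exists, as is presupposed in [1], it equals $\langle g\rangle_n$. All *fractions* of indices are understood in this sense.

We write $\langle g\rangle_{n,s}$ for the corresponding average over $b$ with $s$ fixed, and use the same notation for functions of the pairs (4). Thus $\langle g\rangle_n$ is the mean of $\langle g\rangle_{n,s}$ over $s$. Only complete blocks enter these averages, so one-step identities and inequalities pass to them exactly.

From now on, assume that the mean entropy
$$h:=\langle H\rangle_0$$
is finite. This holds if $\limsup_L L^{-1}\sum_{i\le L}H(X_i\mid Y_i)<\infty$. By (3), $\langle H\rangle_n=h$ for all $n$.

**Remark 1.** Some moment condition is necessary, even in the setting of [1]. On the Prüfer $p$-group, let the sources be i.i.d. and conditionally uniform on the subgroup of order $p^J$, where $\mathbb P\{J>j\}=1/\log(j+3)$. The minimum of finitely many independent copies of $J$ has infinite mean. Hence every transformed source has infinite entropy.

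## III. Polar Transforms for General Sources

### A. An Almost Conserved Indicator of the Level

Call a family of finite subgroups *invariant* if it is closed under conjugation and is Borel in the space of finite subsets of $G$. Examples are all finite subgroups, all subgroups of a given order, and a single conjugacy class. The last is Borel because orbits of Borel actions of Polish groups are Borel [19, Theorem 15.14].

For a function $g$ of a source, write
$$\partial g=g(W^-)+g(W^+)-g(W_1)-g(W_2).$$
By (3),
$$\partial e^{-H}=e^{-H(W^+)}(1-e^{-a_1})(1-e^{-a_2})\ge0.\tag{5}$$

**Theorem 1.** For each $k\ge1$ there are constants $\eta_k,C_k>0$ with the following property. For every invariant family $\mathcal F$ of subgroups of order at most $k$, there is a function $f$ from sources to $[0,1]$ such that:

(i) $f(W)=\mathbf 1\{N\in\mathcal F\}$ whenever $N$ is a finite subgroup with $d(W;N)<\eta_k$;

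(ii) $|\partial f|\le C_k\,\partial e^{-H}$ for every pair of independent sources.

*Proof.* We proceed in three parts.

*1) A smooth test for cosets.* Let $\mathcal C$ be the set of left cosets of members of $\mathcal F$. It is closed under left translation, right translation and inversion. If $C\in\mathcal C$ and $C'\ne C$ is any nonempty finite set, then
$$\|\pi_C-\pi_{C'}\|_2^2=\frac{|C\triangle C'|}{|C||C'|}\ge\frac1{(k+1)^2},$$
because $|C\triangle C'|\ge\max(1,|C'|-|C|)\ge|C'|/(|C|+1)$.

Put $r=1/(4k+4)$, so these distances are at least $4r$. Choose a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,r^2]$ and to $0$ on $[2r^2,\infty)$. On $\ell^2(G)$ define
$$F(p)=\sum_{C\in\mathcal C}\varphi\big(\|p-\pi_C\|_2^2\big).$$
The supports of the summands are uniformly separated. Hence $0\le F\le1$, and the second derivative of $F$ has norm at most a constant $c=c(k)\ge1$. The function $F$ is invariant under translations and inversion. Moreover, for every nonempty finite set $C'$,
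$$\|p-\pi_{C'}\|_2\le r\quad\Longrightarrow\quad F(p)=\mathbf 1\{C'\in\mathcal C\}.\tag{6}$$
Only $C=\{x:p(x)>1/(2k)\}$ can contribute to $F(p)$. Thus $F(P_{X|Y})$ is measurable, and we put $F(W)=\mathbb E\,F(P_{X|Y})$.

*2) Its change in one step.* Let $q$ be a random distribution whose mean $p$ has finite entropy. The linear term in Taylor's formula has mean zero. By Pinsker's inequality,
$$|\mathbb EF(q)-F(p)|\le\tfrac c2\,\mathbb E\|q-p\|_1^2\le c\,\mathbb E D_{\rm KL}(q\|p)=c\,\big(H(p)-\mathbb EH(q)\big).$$
Apply this, conditionally on $Y$, to four choices of $q$:

- the law of $X_1X_2$ given $X_2$;
- the law of $X_2$ given $X_1X_2$;
- the law of $X_1X_2$ given $X_1$;
- the law of $X_1$ given $X_1X_2$.

In the last case, $X_1=(X_1X_2)X_2^{-1}$ is a known translate of $X_2^{-1}$. The invariance of $F$ and (3) give
$$\begin{aligned}|F(W^-)-F(W_1)|,\ \ |F(W^+)-F(W_2)|&\le ca_1,\\ |F(W^-)-F(W_2)|,\ \ |F(W^+)-F(W_1)|&\le ca_2.\end{aligned}\tag{7}$$

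Let $\psi$ equal $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Let $\chi$ equal $1$ on $[0,\log k+1]$ and $0$ on $[\log k+2,\infty)$. Interpolate both linearly, and define
$$f(W)=\psi(F(W))\,\chi(H(W)).$$
By (3), the bounds (7) hold for $f$ with $3c+1$ in place of $c$. Using the better of the two rows, and $|\partial f|\le2$, we get
$$|\partial f|\le(6c+2)\min(a_1,a_2,1).\tag{8}$$

*3) Proof of (i) and (ii).* Choose $\eta_k\le1/4$ with $2\sqrt{\eta_k}+4\eta_k\le r/6$. Suppose that $d(W;N)<\eta_k$. Lemma 1(iii), Markov's inequality and (6) show that
$$|F(W)-\mathbf 1\{N\in\mathcal F\}|\le\tfrac16,\qquad H(W)\le\log|N|+\tfrac12.\tag{9}$$
This proves (i).

Put $\tau=\min(t(\eta_k),1/(12c))$. There are three cases.

If $\Delta\le\tau$, then Lemma 2 gives $N$ for which $W_1$ satisfies (9). By (7) and (3), the values of $F$ at the other three sources are within $2c\Delta\le1/6$ of $F(W_1)$, and their entropies are within $2\Delta\le1/2$ of $H(W_1)$. All four values of $f$ therefore equal $\mathbf 1\{N\in\mathcal F\}$, and $\partial f=0$.

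If $H(W^+)\ge\log k+2$, then all four values of $f$ are zero.

Otherwise $\max(a_1,a_2)>\tau$, and (5) gives
$$\partial e^{-H}\ge\frac{1-e^{-\tau}}{2e^2k}\,\min(a_1,a_2,1).$$
Comparison with (8) proves (ii). ∎

### B. Monotonicity of the Ruzsa Distance

Let $\mathcal L$ be the lattice of finite normal subgroups of $G$. An *erasure source* is conditionally uniform on a coset of a random subgroup $\mathsf N\in\mathcal L$. By [1, Theorem 1], erasure sources with subgroups $\mathsf N_1,\mathsf N_2$ are transformed into erasure sources with subgroups
$$\mathsf N^-=\mathsf N_1\mathsf N_2,\qquad \mathsf N^+=\mathsf N_1\cap\mathsf N_2.\tag{10}$$
The abelian case of the next lemma is a form of the fibring inequality [15, Proposition 1.4].

**Lemma 4.** Let $V^\pm$ be the transforms of $(V_1,V_2)$. If $G$ is abelian, or if $V_1,V_2$ are erasure sources, then
$$d(W^-;V^-)+d(W^+;V^+)\le d(W_1;V_1)+d(W_2;V_2).$$

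*Proof.* Condition on all side information, and let $Z_j$ be the group variable of $V_j$.

Suppose that $G$ is abelian, and write it additively. With $R_j=X_j-Z_j$,
$$\begin{aligned}H(R_1)+H(R_2)&=H(R_1+R_2)+H(R_2\mid R_1+R_2)\\&\ge H(R_1+R_2)+H(R_2\mid X_1+X_2,\,Z_1+Z_2).\end{aligned}$$
The remaining terms of the distances cancel by the chain rule.

In the erasure case, Lemma 1(iv) and (10) reduce the claim to $V_j=N_j\in\mathcal L$. Put $A=(X_1N_1,X_2N_2)$ and $B=X_1X_2N_1N_2$. Then $B$ is a function of $A$ and also of $X_1X_2$. Moreover, $(A,X_1X_2)$ determines $X_2N_1$ and $X_2N_2$, hence $X_2(N_1\cap N_2)$. Thus
$$H(X_1N_1)+H(X_2N_2)=H(B)+H(A\mid B)\ge H(B)+H\big(X_2(N_1\cap N_2)\mid X_1X_2\big).$$
Now use (2), (3) and $|N_1N_2|\,|N_1\cap N_2|=|N_1||N_2|$. ∎

## IV. Multilevel Source Polarization Analysis

### A. Asymptotic Distribution over a Polish Group

**Theorem 2.** Let $G$ be a Polish group, and let $\{W_i\}$ be independent sources with $h<\infty$. For every invariant family $\mathcal F$, the limit
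$$\mu(\mathcal F)=\lim_{n\to\infty}\operatorname*{Lim}_L\frac1L\Big|\Big\{i\le L:\ W_n^{(i)}\text{ is $(\delta,N)$-polarized for some }N\in\mathcal F\Big\}\Big|\tag{11}$$
exists and does not depend on $\delta\in(0,1/10]$. The set function $\mu$ is finitely additive. If $\mu_k$ is the mass of the subgroups of order $k$, then
$$\sum_{k\ge1}\mu_k=1,\qquad\sum_{k\ge1}\mu_k\log k\le h .$$

In particular, $\mu(N):=\mu(\{N\})$ exists for each $N\in\mathcal L$. If $G$ has finitely many conjugacy classes of subgroups of each finite order, then $\mu$ is a probability distribution on these classes. This includes all finite groups and all locally cyclic groups.

**Corollary 1.** If the sources are i.i.d., then the proportion of $(\delta,N)$-polarized indices converges for each finite subgroup $N$, normal or not. These limits sum to one.

*Proof of Theorem 2.* Let the signs in $s$ be independent and uniform, and put
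$$M_n=\langle H\rangle_{n,s},\qquad D_n=\langle\Delta\rangle_{n,s}.$$
By (3), $M_{n+1}=M_n\pm D_n$ with equal probabilities. So $(M_n)$ is a nonnegative martingale with $M_0=h$, even for non-stationary sources. For $n\ge1$ define
$$\rho_n=h\sqrt{\frac{2\log(2n)}n}+\frac1n .$$

**Lemma 5.** We have $D_n\to0$ a.s. For all $m\ge0$ and $n\ge1$,
$$\frac1n\sum_{j=m}^{m+n-1}\mathbb E\min(D_j,1)\le\rho_n .$$
If $(S_j)$ is a supermartingale for the same signs and $0\le S_j\le2D_j$, then $\mathbb E\min(S_n,1)\le2\rho_n$.

*Proof of Lemma 5.* See Appendix B. ∎

*1) Most sources approach a subgroup.* Let $v_n(\eta)$ be the fraction of indices at step $n$ with $\lambda\ge\eta$. Fix $\eta>0$, and put
$$t_0=\min\big(t(\eta/2),\,\eta/8\big),\qquad t_l=2^{-l/2}t_0,\qquad\eta^{(l)}=\eta-\sum_{j<l}t_j>\eta/2 .$$
Consider a pair at step $n+l$ with $\Delta\le t_l$. By Lemma 2, its first member has $\lambda<\eta^{(l)}$. If its second member has $\lambda\ge\eta^{(l)}$, then by Lemma 3 *both* outputs have $\lambda\ge\eta^{(l+1)}$.

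By Markov's inequality for each $s$, the fraction of pairs with $\Delta>t_l$ is at most $\mathbb E\min(D_{n+l},1)/t_l$. Therefore
$$v_{n+l}(\eta^{(l)})\le\frac{\mathbb E\min(D_{n+l},1)}{t_l}+\frac12\,v_{n+l+1}(\eta^{(l+1)}).$$
Iteration gives
$$v_n(\eta)\le\frac1{t_0}\sum_{l\ge0}2^{-l/2}\,\mathbb E\min(D_{n+l},1).$$
By Lemma 5 and dominated convergence,
$$v_n(\eta)\to0,\qquad\frac1n\sum_{j=m}^{m+n-1}v_j(\eta)\le\frac{4\rho_n}{t_0}.\tag{12}$$

*2) The proportions converge.* Suppose first that the members of $\mathcal F$ have order at most $k$, and take $f$ from Theorem 1. Averaging Theorem 1(ii) over all pairs gives
$$\big|\langle f\rangle_{n+1}-\langle f\rangle_n\big|\le C_k\big(\langle e^{-H}\rangle_{n+1}-\langle e^{-H}\rangle_n\big).$$
The right sides sum to at most $C_k$. Hence $\langle f\rangle_n$ converges.

Let $\eta=\min(\eta_k,\delta/2)$. By Lemma 1(ii) and Theorem 1(i), $f$ equals the indicator of the condition in (11) on every source with $\lambda<\eta$. So the fraction in (11) differs from $\langle f\rangle_n$ by at most $v_n(\eta)\to0$. Its limit exists and is independent of $\delta$.

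*3) Large orders.* By Markov's inequality, the fraction of indices polarized to subgroups of order greater than $k\ge2$ is at most $h/(\log k-\delta)$, uniformly in $n$. Truncating $\mathcal F$ at order $k$ and letting $k\to\infty$ proves (11) in general. Together with $v_n(\delta/2)\to0$, the same bound gives $\sum_k\mu_k=1$.

Additivity follows from the uniqueness in Lemma 1(ii). Finally, $\sum_{j\le k}\mu_j(\log j-\delta)\le h$ for every $k$. Let $\delta\to0$ and then $k\to\infty$. ∎

*Proof of Corollary 1.* The distribution of $W_n^{(b,s)}$ does not depend on $b$; call this source $W_{n,s}$. Its gap is $D_n$, which tends to zero a.s. Choose $N_{n,s}$ with $d(W_{n,s};N_{n,s})\le\lambda(W_{n,s})+2^{-n}$.

Along almost every sign sequence, this distance tends to zero by Lemma 2. By Lemma 3 and the triangle inequality, the distance between consecutive chosen subgroups also tends to zero. By Lemma 1(i), they are eventually constant. Only countably many subgroups were chosen, and the law of the eventual subgroup gives the limiting proportions. ∎

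### B. Speed of Polarization

Let $u_n$ be the fraction of indices at step $n$ that are not $(\delta,N)$-polarized for any $N$.

**Theorem 3.** There is a constant $C_\delta$, depending only on $\delta$, such that the following hold for independent sources with $h<\infty$.

(a) For every Polish group, $\frac1n\sum_{j<n}u_j\le C_\delta\rho_n$.

(b) If $G$ is abelian, or if all sources are erasure sources, then $u_n\le C_\delta\rho_n$.

(c) Let $G$ be the Prüfer $p$-group and $h_0>0$. For every sufficiently large $n$, there is a $2^n$-periodic sequence of erasure sources with $h\le h_0$ and
$$u_0=\dots=u_n\ge\frac{h_0}{4\log p}\sqrt{\frac{\log n}n}.$$

(d) Every finite subgroup of $G$ is normal if and only if, for every $h_0<\infty$, $u_n\to0$ uniformly over all sequences with $h\le h_0$.

By periodic extension, (b) also applies to a single block of $2^n$ sources, with $h$ its average entropy.

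*Proof.* (a) This follows from (12), since $u_j\le v_j(\delta/2)$.

(b) Put $\sigma(W)=d(W;W)$ and $S_n=\langle\sigma\rangle_{n,s}$. By the triangle inequality, $\sigma(W_1)$ and $\sigma(W_2^{-1})$ are at most $2\Delta$. Under either hypothesis $\sigma(W_2^{-1})=\sigma(W_2)$, so $S_n\le2D_n$. By Lemma 4, $(S_n)$ is a supermartingale. Lemma 5 gives
$$\mathbb E\min(S_n,1)\le2\rho_n.\tag{13}$$
By Lemma 2, an unpolarized source has $\sigma>t(\delta/2)$. Markov's inequality for each $s$ gives $u_n\le2\rho_n/t(\delta/2)$.

(c) Let $P_j$ be the subgroup of order $p^j$, and fix an integer $a$. Say that an erasure source has *type $w$* if its subgroup is chosen by a fair coin from $P_{(w-a)_+}$ and $P_{(w-a-1)_+}$. Let the type of $W_i$ be the number of zeros among the lowest $n$ binary digits of $i-1$.

A subgroup of type $w+1$ always contains one of type $w$. By (10), a pair of types $(w+1,w)$ therefore has outputs of types $(w+1,w)$. By induction on $j\le n$, the type of $W_j^{(b,s)}$ is the number of minus signs in $s$ plus the number of zeros among the lowest $n-j$ digits of $b-1$.

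Let $B$ be binomial with parameters $n$ and $1/2$, and put $g(a)=\mathbb E(B-a)_+$. By Lemma 1(iv),
$$u_0=\dots=u_n=\mathbb P\{B>a\},\qquad h\le g(a)\log p .$$

Put $h'=h_0/\log p$, and choose the least $a$ with $g(a)\le h'$. For $a_0=\lceil n/2+\frac14\sqrt{n\log n}\rceil$, Stirling's formula gives
$$g(a_0)\ge\sqrt n\;\mathbb P\{B\ge a_0+\sqrt n\}=n^{3/8+o(1)}.$$
Thus $a>a_0$ for large $n$, and $g(a)=g(a-1)-\mathbb P\{B\ge a\}\ge h'/2$.

From $a$ onward, consecutive binomial probabilities have ratio at most $(n-a)/a$. Summing a geometric series gives
$$g(a)=\sum_{j\ge a}\mathbb P\{B>j\}\le\frac n{2a-n}\,\mathbb P\{B>a\}.$$
Since $2a-n\ge\frac12\sqrt{n\log n}$, the claim follows.

(d) Suppose that $N$ is finite and $g^{-1}Ng\ne N$ for some $g\in G$. Define a sequence of period $2^n$ as follows. The first $2^{n-1}$ sources equal $N$. In the second half $X_i=e$, except that $X_{2^n}=Y_{2^n}$ is uniform on $\{e,g\}$.

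After $n-1$ steps, the sources in the first half are still conditionally uniform on $N$, and every variable in the second half equals $X_{2^n}$. Each minus output at step $n$ is thus conditionally uniform on $NX_{2^n}$. This is a left coset of $N$ or of $g^{-1}Ng$, each with probability $1/2$. By Lemma 1(iv), $u_n\ge1/2$, while $h=\frac12\log|N|$ for every $n$.

Now suppose that all finite subgroups are normal. Fix $h_0,\epsilon>0$, and consider sequences with $h\le h_0$. By (12), for each $A\ge1$ there is $T(A)$, independent of the sequence, with this property: if $n\ge T(A)$, then $v_{n-j}(\epsilon)\le\epsilon/A$ for some $1\le j\le T(A)$.

The last $j$ steps act separately on *cells* of $2^j$ sources. Within a cell:

- the sum of $H$ is conserved;
- the sum of $(H-A)_+$ does not decrease, by (3) and convexity;
- the sum of $\lambda$ does not increase, by Lemma 4.

Call a cell *light* if its average entropy is at most $h_0/\epsilon$. The other cells have fraction at most $\epsilon$. All entropies in a light cell are at most $A':=A+2^{T(A)}h_0/\epsilon$.

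Since $\lambda(W)\le d(W;\{e\})\le H(W)$, we have $\lambda\le\epsilon+A\mathbf 1\{\lambda\ge\epsilon\}+(H-A)_+$. Apply this at step $n-j$ to obtain
$$\langle\lambda\,\mathbf 1_{\rm light}\rangle_n\le2\epsilon+\langle H\,\mathbf 1\{A<H\le A'\}\rangle_n .$$
Starting from $A=1$, iterate $A\mapsto A'$ to produce $\lceil h_0/\epsilon\rceil$ disjoint intervals $(A,A']$. Let $n$ exceed all the corresponding values $T(A)$. For one of these intervals the last term is at most $\epsilon$. Markov's inequality then gives $u_n\le\epsilon+6\epsilon/\delta$. ∎

### C. Asymptotic Distribution for Erasure Sources

For erasure sources, let $\varepsilon_n^{(i)}$ be the law of the subgroup of $W_n^{(i)}$; it is computed from (10). Put
$$Q_n(N)=\operatorname*{Lim}_L\frac1L\sum_{i\le L}\varepsilon_n^{(i)}(N).$$
Then $Q_0$ is the Cesàro average called $Q$ in [1].

Let $\mathcal J$ be the set of join-irreducible elements of $\mathcal L$. These are the nontrivial members that are not products of two strictly smaller members. For a distribution $\varepsilon$ on $\mathcal L$, put $z_J=\varepsilon\{K:K\supseteq J\}$ and
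$$\Gamma_\varepsilon(N)=\Big(\min_{J\in\mathcal J,\,J\subseteq N}z_J-\sup_{J\in\mathcal J,\,J\not\subseteq N}z_J\Big)_+,$$
where $\min\emptyset=1$ and $\sup\emptyset=0$.

**Theorem 4.** Consider independent erasure sources on a Polish group with $h<\infty$, and let $N\in\mathcal L$.

(a) We have $\mu(N)=\lim_nQ_n(N)$. If the sequence has period $2^r$, then
$$|\mu(N)-Q_n(N)|\le6\rho_n\qquad\text{for }n\ge\max(r,1).$$

(b) If $\mathcal L$ is a chain, then $\mu(N)=Q_0(N)$. Otherwise there are two sequences of period four with the same $Q_0$ and different $\mu$.

(c) If $\mathcal L$ is countable and distributive, and the sequence has period $2^r$, then
$$\mu(N)=2^{-r}\sum_{i=1}^{2^r}\Gamma_{\varepsilon_r^{(i)}}(N).$$

*Proof.* (a) By Lemma 1, a $(\delta,K)$-polarized erasure source has $\mathbb P\{\mathsf N\ne K\}\le5\delta$. So $Q_n(N)$ is within $5\delta+u_n$ of the fraction of $(\delta,N)$-polarized indices. Apply Theorem 2 and let $\delta\to0$.

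In the periodic case, fix $n\ge \max(r,1)$ and $s$. The distribution of $W=W_n^{(b,s)}$ does not depend on $b$, so $S_n=d(W;W)$. By Lemma 1(iv), some $K\in\mathcal L$ has $d(W;K)\le S_n$. By Lemma 4 with $V_1=V_2=K$, the average of $d(\cdot\,;K)$ over the descendants of $W$ at any later step is also at most $S_n$.

Hence the average subgroup law of these descendants gives $K$ mass at least $1-2S_n/\log2$, as does the subgroup law of $W$. By (13), for $n'\ge n$,
$$|Q_{n'}(N)-Q_n(N)|\le\mathbb E\min\Big(\frac{2S_n}{\log2},1\Big)\le\frac{4\rho_n}{\log2}<6\rho_n .$$

(b) In a chain, (10) only reorders the two subgroups, so $Q_n=Q_0$. Otherwise choose incomparable $K,K'\in\mathcal L$, and repeat either of the patterns
$$(KK',\,K,\,K',\,K\cap K'),\qquad(K,\,K',\,KK',\,K\cap K').\tag{14}$$
They have the same $Q_0$. After two steps they become, respectively,
$$(KK',\,K',\,K,\,K\cap K'),\qquad(KK',\,KK',\,K\cap K',\,K\cap K').$$
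Every later step combines equal subgroups. Thus $\mu(K)=1/4$ for the first pattern, and $\mu(K)=0$ for the second.

(c) After $r$ steps, each sign string carries a stationary sequence. It therefore suffices to treat $r=0$, with subgroup law $\varepsilon$.

Each member of $\mathcal L$ is the product of the join-irreducibles it contains. By distributivity, $J\in\mathcal J$ lies in $N_1N_2$ if and only if it lies in $N_1$ or in $N_2$ [20]. List the join-irreducibles in a subgroup $K$ by increasing order. Their successive products then increase strictly, so there are at most $\log_2|K|$ of them. Consequently $\sum_Jz_J\le h/\log2$.

By (10), each $z_J$ follows the binary erasure recursion $z\mapsto2z-z^2$ or $z\mapsto z^2$. This is a martingale that converges a.s. to $0$ or $1$ [2]. The event $E_J$ that its limit is $1$ has probability $z_J$. Both maps are increasing, so $z_J\le z_{J'}$ implies $E_J\subseteq E_{J'}$.

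Take a finite set $\mathcal J_0\subseteq\mathcal J$ containing every $J\subseteq N$. Consider the probability, averaged over $s$, that the subgroup at step $n$ contains exactly the same members of $\mathcal J_0$ as $N$ does. It converges to
$$\mathbb P\Big(\bigcap_{J\subseteq N}E_J\ \setminus\bigcup_{J\in\mathcal J_0,\,J\not\subseteq N}E_J\Big)=\Big(\min_{J\subseteq N}z_J-\sup_{J\in\mathcal J_0,\,J\not\subseteq N}z_J\Big)_+ .$$
For every $n$, that probability differs from $Q_n(N)$ by at most $\sum_{J\notin\mathcal J_0}z_J$. Let $\mathcal J_0$ increase to $\mathcal J$, and apply (a). ∎

**Remark 2.** According to [1, Theorem 2], $\mu(N)$ is the output of an algorithm whose only inputs are $G$, $N$ and $Q_0$. The patterns (14) contradict this for $G=\mathbb Z/6\mathbb Z$, with $|K|=2$ and $|K'|=3$. All inner limits in this example are ordinary limits. The stationary results of [8] are not affected. Alternating the two patterns on rapidly growing stretches also shows that the inner limit in [1] can fail to exist when $Q$ exists. For such sequences $\mu$ depends on the choice of $\operatorname{Lim}$.

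## V. Concluding Remarks

Finite subgroups describe the polarization of independent, conditionally discrete sources of finite mean entropy on every Polish group. Their proportions converge up to conjugacy, although they may depend on the order in which the sources appear.

### A. Simple Instances

*1) Locally cyclic groups.* There is at most one subgroup of each finite order, so Theorem 2 gives a probability distribution on subgroups without any erasure assumption. For stationary erasure sources, Theorem 4(c) replaces the algorithm of [1] by a closed formula. On $\mathbb Q/\mathbb Z$, the join-irreducibles are the nontrivial subgroups of prime-power order.

*2) Finite groups.* The entropies are bounded, so $\sum_k\mu_k\log k=h$. The normal subgroups of a finite symmetric group form a chain. Hence $\mu=Q_0$ for all erasure sequences on such a group.

*3) Torsion-free groups.* By Theorem 3(d), the fraction of indices with entropy at least $\delta$ tends to zero, uniformly at bounded mean entropy. This extends the absorption phenomenon of [11] to non-stationary sources on non-abelian groups, such as countable free groups.

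### B. Future Works

For stationary erasure sources with a non-distributive lattice, Theorem 4(a) computes $\mu(N)$ to any prescribed accuracy, but we have no closed formula. It would also be of interest to find the worst-case speed in Theorem 3(d) for non-abelian groups.

## Appendix A: Proof of Lemma 2

We follow [15, Sections 3 and 5], whose authors remark that commutativity is not essential. We include the proof because we need non-abelian groups, infinite supports and side information. Below, $o(1)$ tends to zero with $t$, uniformly in all other data.

First let $X,Z$ be independent, without side information, and suppose that
$$H(XZ)-\tfrac12H(X)-\tfrac12H(Z)\le t .$$
Then $H(XZ)-H(X)$ and $H(XZ)-H(Z)$ both lie in $[0,2t]$. Put
$$\kappa(z)=D_{\rm KL}(P_{Xz}\|P_{XZ}),\qquad S=\{z:\ P_Z(z)>0,\ \kappa(z)\le\sqrt t\},$$
where $P_{XZ}$ is the law of the product. Since $\mathbb E\kappa(Z)=H(XZ)-H(X)$, we have $\epsilon:=\mathbb P\{Z\notin S\}\le2\sqrt t$.

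For any finitely supported $S$-valued $Z'$ independent of $X$,
$$H(XZ')-H(X)=I(Z';XZ')\le\mathbb E\kappa(Z')\le\sqrt t.\tag{15}$$
Let $(Z',Z'')$ be any finitely supported pair in $S^2$, independent of $X$. Apply (1) with $A=(XZ',XZ'')$, $B=(Z',Z'')$ and $C=Z'^{-1}Z''$. With (15), this gives $H(Z'^{-1}Z'')\le H(X)+2\sqrt t$. We can make $Z'^{-1}Z''$ uniform on any finite subset of $S^{-1}S$. Hence $S$ is finite, and
$$\log|S^{-1}S|\le H(X)+2\sqrt t.\tag{16}$$

Let $h_2$ be the binary entropy function. Conditioning on whether $Z\in S$ gives
$$\begin{aligned}H(XZ)&\ge(1-\epsilon)H(X)+\epsilon H(Z\mid Z\notin S),\\ H(Z)&\le h_2(\epsilon)+(1-\epsilon)\log|S|+\epsilon H(Z\mid Z\notin S).\end{aligned}$$
Subtracting, we find
$$\log|S|\ge H(X)-\frac{2t+h_2(\epsilon)}{1-\epsilon}=H(X)-o(1).\tag{17}$$
Thus $|S^{-1}S|\le(1+o(1))|S|$.

We now use Freiman's argument. For $x,y\in S$, the sets $x^{-1}S$ and $y^{-1}S$ share at least $(1-o(1))|S|$ elements. So each element of $N:=SS^{-1}$ has at least that many representations $uv^{-1}$ with $u,v\in S$. For small $t$ this number exceeds $|S|/2$. Any two elements of $N$ can then be written as $uv^{-1}$ and $vw^{-1}$ with the same $v$. Hence $N$ is a finite subgroup, and counting representations gives $|N|\le(1+o(1))|S|$.

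Let $\xi$ be uniform on $S$ and independent of $X$. Since $S\subseteq Nz_0$ for any $z_0\in S$, the product $X\xi$ determines $XN$. Therefore
$$H(X\xi)\ge H(XN)+H(X\xi\mid X)=H(XN)+\log|S| .$$
By (15) and (17), $H(XN)=o(1)$. By (16), $\log|N|\le H(X)+o(1)$. Equation (2) now gives $d(X;N)=o(1)$.

Finally, suppose that $d(W;V)\le t$ for general sources, with conditional distributions $p_y$ and $q_{y'}$. Choose $y'$ with $d(W;q_{y'})\le t$, and then $y$ with $d(p_y;q_{y'})\le t$. Apply the above with $X\sim p_y$ and $Z^{-1}\sim q_{y'}$. The resulting subgroup satisfies
$$d(W;N)\le d(W;q_{y'})+d(q_{y'};p_y)+d(p_y;N)=o(1).\qquad∎$$

## Appendix B: Proof of Lemma 5

A nonnegative martingale converges a.s., so $D_n=|M_{n+1}-M_n|\to0$. The estimates combine Neyman's entropy bound for the variation of a martingale [18] with stopping at a high level, as in [12]. If $h=0$, all the variables vanish, so assume $h>0$.

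Let $T$ be the first $j$ with $M_j>nh$. The maximal inequality gives $\mathbb P\{T<\infty\}\le1/n$. Since $D_j\le M_j$, the stopped martingale is at most $2nh$.

The function $\phi(x)=x\log(x/h)$ satisfies
$$\tfrac12\phi(x+y)+\tfrac12\phi(x-y)-\phi(x)\ge\frac{y^2}{2x}\qquad(0\le y\le x),$$
with $0/0=0$. Since $\phi(M_0)=0$, summation gives
$$\sum_{j<n}\mathbb E\Big[\frac{D_j^2}{M_j};\,T>j\Big]\le2\,\mathbb E\,\phi(M_{n\wedge T})\le2h\log(2n).$$
Also $\sum_{j<n}\mathbb E[M_j;T>j]\le nh$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_{j<n}\mathbb E[D_j;\,T>j]\le h\sqrt{\frac{2\log(2n)}n}.\tag{18}$$
Adding $\mathbb P\{T<\infty\}$ proves the first estimate for $m=0$. For general $m$, condition on the first $m$ signs. The bound is affine in the starting value, and $\mathbb EM_m=h$.

For the supermartingale, every $j<n$ satisfies
$$\mathbb E[S_n;\,T>n]\le\mathbb E[S_n;\,T>j]\le\mathbb E[S_j;\,T>j]\le2\,\mathbb E[D_j;\,T>j].$$
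Average over $j$, apply (18), and add $\mathbb P\{T\le n\}$. This gives $\mathbb E\min(S_n,1)\le2\rho_n$. ∎
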